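# Amenable functions of one complex variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amenability is a hypothesis on the condition number of a function under which backward stability implies forward stability. Many elementary functions satisfy it on the real line. We ask which functions satisfy it when the argument is complex and errors are normwise relative. We prove that a nonzero entire function is amenable if and only if it equals $Qe^P$ with $P,Q$ polynomials, and we classify the amenable meromorphic functions whose zeros and poles have bounded multiplicity. We also measure the failure. If an entire function of finite order $\rho>0$, with zeros of bounded multiplicity, is not amenable, then for every $\sigma<\rho$ infinitely many of its zeros $\zeta$ lie within relative distance $|\zeta|^{-\sigma}$ of an input with condition number at most $1$. Among polynomials of degree $n\ge9$ with simple zeros, the least amenability constant is $n/\log n$ up to a factor of $8$.

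## 1. Introduction

A rounding error analysis usually has two steps. One first shows that the computed value is, or is close to, the exact value at a perturbed input. One then estimates the effect of that perturbation by the rule

$$\text{forward error}\ \lesssim\ \text{condition number}\times\text{backward error}.$$

The condition number is an infinitesimal quantity, so the rule need not hold uniformly in the input. Following work of Bornemann [3], Beltrán, Noferini and Vannieuwenhoven [2] introduced *amenability* to justify it, and *compatibility* to compose forward stable algorithms. Beltrán [1] then gave sufficient tests for real analytic functions of one variable. He showed that rational functions, $\exp$, $\log$, $\sinh$, $\cosh$, $\Gamma$ and many others are amenable on suitable real domains.

All of these functions are also evaluated at complex arguments. *Which analytic functions are amenable there?* We show that there are so few that they can be classified, and we estimate how badly the rule fails for entire functions of finite order.

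Our starting point is the auxiliary function $G(f,x)$ in the proof of the test of [1]. Its modulus is the spherical derivative of $xf'/f$ with respect to $\log x$. Meromorphic functions for which this derivative is bounded in $\mathbb C\setminus\{0\}$ are the *exceptional functions* of Julia and Ostrowski [8]; see Eremenko [4, Section 3]. This puts the classical theory of normal families at our disposal. For instance, Julia's theorem that no transcendental entire function is exceptional settles the case of entire $f$ without zeros. The quantitative results need further arguments, from potential theory. We have not found this connection, or the results of Section 2, in the literature.

The following definitions are those of [1, 2], with $\mathbb C$ in place of $\mathbb R$.

### 1.1. Relative error in the complex plane

Complex floating point operations return the exact result times $1+\delta$, where $\delta$ is complex and of the order of the unit roundoff [6, Lemma 3.5]. We therefore use the normwise relative distance on $\mathbb C^*=\mathbb C\setminus\{0\}$,

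$$\operatorname{dist}(z,w)=\min\{|t|:\ w=ze^t\}.$$

Thus $\operatorname{dist}(z,ze^t)=|t|$ for $|t|\le\pi$. For real numbers of equal sign this is the distance of [1]. We do not consider separate relative errors in the real and imaginary parts.

The origin is at infinite distance from every other point and plays no role in amenability, so we remove it from all domains. Throughout, $\Omega\subseteq\mathbb C^*$ is nonempty, open and connected, and $f:\Omega\to\mathbb C$ is holomorphic with $f\not\equiv0$. For an entire function we take $\Omega=\mathbb C^*$, and for a meromorphic function we also remove the poles.

### 1.2. The condition number

Put

$$K(z)=K_f(z)=\frac{zf'(z)}{f(z)}.$$

The condition number of $f$ at $z\in\Omega$ is $\kappa(f,z)=|K(z)|$, which is infinite at the zeros of $f$. As in [1], $\kappa(f,0)=0$ and $\mu=1+\kappa$. We also write

$$G(f,z)=\frac{|zK'(z)|}{1+|K(z)|^2},\qquad H(f,z)=\frac{|z^2f(z)f''(z)|}{|f(z)|^2+|zf'(z)|^2},$$

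both extended by continuity. For real functions of a real argument these are the moduli of the functions $G$ and $H$ of [1]. The identity $zK'=K-K^2+z^2f''/f$ gives $|G-H|\le 3/2$, so $G$ is bounded if and only if $H$ is.

### 1.3. Amenability and compatibility

**Definition 1.1.** The function $f$ is *amenable*, with amenability constant $C\geq1$, if for every $z\in\Omega$ with $\mu(f,z)<\infty$ the ball

$$B_z=\Big\{w:\ \operatorname{dist}(z,w)<\frac1{C\mu(f,z)}\Big\}$$

is contained in $\Omega$, and $\mu(f,w)\le C\mu(f,z)$ for all $w\in B_z$.

**Definition 1.2.** Two entire functions $g$ and $h$ are *compatible* if there is a constant $C$ such that $\mu(g,h(z))\,\mu(h,z)\le C\mu(g\circ h,z)$ for all $z$.

## 2. Specific results for functions of a complex variable

The results of this section are proved in Section 5.

### 2.1. A necessary and sufficient condition for amenability

In the complex plane, boundedness of $H$ is necessary for amenability, and amenability is necessary for the error rule.

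**Theorem 2.1.** *The following are equivalent.*

* **(a)** *$f$ is amenable.*
* **(b)** *There is $C\ge1$ such that, whenever $\mu(f,z)<\infty$, we have $B_z\subseteq\Omega$ and*
$$\operatorname{dist}(f(z),f(w))\le C\mu(f,z)\operatorname{dist}(z,w)\qquad\text{for all } w\in B_z.$$
* **(c)** *$K$ extends to a meromorphic function on $\mathbb C^*$ with a pole at every point of $\mathbb C^*\setminus\Omega$, and $G$ (equivalently, $H$) is bounded.*

*If (c) holds with $G\le M$, then $\max(2M,3)$ is an amenability constant.*

In particular, the domain of an amenable function omits only a discrete subset of $\mathbb C^*$. Branch cuts and natural boundaries are excluded.

Our negative results are thus statements about the inequality in (b). They do not assert that a function has no forward stable algorithm.

### 2.2. Entire and meromorphic functions

**Theorem 2.2.** *An entire function $f\not\equiv0$ is amenable if and only if $f=Qe^P$ for some polynomials $P$ and $Q$.*

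*More generally, let $\mathbb C^*\setminus\Omega$ be finite. Then $f$ is amenable if and only if $f=Re^S$, where $R$ and $S$ are rational and each point of $\mathbb C^*\setminus\Omega$ is a zero or pole of $R$, or a pole of $S$.*

A second family appears when there are infinitely many poles.

**Theorem 2.3.** *Let $f$ be meromorphic in $\mathbb C$, and suppose that its zeros and poles in $\mathbb C^*$ form an infinite set $Z=\{z_1,z_2,\dots\}$. Let $m_j$ be the order of $f$ at $z_j$, negative at a pole, and let $m_0$ be its order at $0$. Assume that $\sup_j|m_j|<\infty$. Then $f$ is amenable if and only if the following three conditions hold:*

1. *$\inf_{j\ne l}\operatorname{dist}(z_j,z_l)>0$;*
2. *the function $d(r)=m_0+\sum_{|z_j|\le r}m_j$ is bounded;*
3. *$f(z)=c\,z^{m_0}\prod_{j\ge1}(1-z/z_j)^{m_j}$ for some $c\ne0$.*

### 2.3. The size of the failure

By Theorem 2.2 and Hadamard's factorization theorem, an entire function of finite order fails to be amenable exactly when it has infinitely many zeros. The next result locates inputs at which the error rule breaks down.

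**Theorem 2.4.** *Let $f$ be entire of finite order $\rho>0$, with infinitely many zeros, all of multiplicity at most $m$. Let $\sigma<\rho$. Then for infinitely many zeros $\zeta$ of $f$ there is a point $w$ with*

$$\kappa(f,w)\le1\qquad\text{and}\qquad\operatorname{dist}(w,\zeta)<|\zeta|^{-\sigma}.$$

At such an input $w$ the condition number predicts no loss of accuracy, yet a backward error smaller than $|\zeta|^{-\sigma}$ can change the output to $0$. A bound on the backward error therefore guarantees no correct digit until the precision reaches about $\sigma\log_2|w|$ bits. Section 4 shows that the theorem is false for $\sigma=\rho$, and false without a restriction on the multiplicities.

Polynomials are amenable, but the same phenomenon affects their constants.

**Theorem 2.5.** *Let $p$ be a polynomial of degree $n\ge9$, and suppose that some zero $\zeta$ of largest modulus is simple. Then there is a point $w$ with $\kappa(p,w)\le1$ and $\operatorname{dist}(w,\zeta)<4\log n/n$. Consequently, every amenability constant of $p$ is at least $n/(8\log n)$. On the other hand, $z^n-1$ is amenable with constant $8n/\log n$.*

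### 2.4. Compatibility

Compatibility is just as restrictive when the inner function is transcendental.

**Proposition 2.6.** *Let $g$ and $h$ be nonconstant amenable entire functions, where $h$ is not a polynomial. Then $g$ and $h$ are compatible if and only if $g(z)=cz^n$.*

## 3. Some amenable functions

### 3.1. Rational functions and exponentials

By Theorem 2.2, all nonzero rational functions are amenable. So are $e^z$, $e^{-z^2}$, the Hermite functions and $e^{1/(z-1)}$.

For $f=(z-1)^n$ we have $K=nz/(z-1)$ and

$$G=\frac{|K|}{|z-1|\,(1+|K|^2)}.$$

This is at most $1$ if $|z-1|\ge1/2$. Otherwise $1/|z-1|\le2|K|$, and it is at most $2$. Hence $4$ is an amenability constant for every $n$, and the simplicity hypothesis in Theorem 2.5 cannot be dropped.

### 3.2. Infinite products

By Theorem 2.3, the function

$$\prod_{j\ge1}\frac{1-2^{-j}z}{1+2^{-j}z}$$

is amenable. By Theorem 2.2, its numerator and denominator are not.

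### 3.3. A function of two variables

Theorem 2.2 is specific to one variable. Give $(\mathbb C^*)^2$ the product metric, let $f(z,w)=\exp(z^3+we^z)$, and put $y=we^z$. The condition number is the norm of the vector $(3z^3+zy,\ y)$, whence $|y|\le\mu$ and $|z|^2\le\mu$. The derivatives of this vector with respect to $\log z$ and $\log w$ are therefore $O(\mu^2)$. So $1/\mu$ is Lipschitz, which implies amenability as in Section 5.1. But $f$ is not of the form $Qe^P$.

## 4. Some non-amenable functions

Table 1 lists some functions that are not amenable in the complex plane. Most of them appear in the table of amenable real functions in [1].

| $f(z)$ | Domain | Reason |
|---|---|---|
| $\sin z,\ \cos z,\ \sinh z,\ \cosh z,\ e^z-1$ | plane | Theorem 2.2: infinitely many zeros |
| $\exp(e^z)$ | plane | Theorem 2.2: infinite order |
| $\tan z,\ \cot z,\ 1/\sin z,\ 1/\cos z,\ \Gamma(z),\ \psi(z)$ | plane minus the poles | Theorem 2.3: zeros and poles are simple, and condition 1 fails |
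| Principal branches of $\log z$, $z^\alpha$ ($\alpha\notin\mathbb Z$), $\operatorname{atan}z$, $\operatorname{asinh}z$, $\operatorname{acosh}z$, $\sin(\log z)$ | slit plane | Theorem 2.1: the omitted set is not discrete |

*Table 1. Some non-amenable functions of a complex variable.*

Two further examples mark the limits of Theorem 2.4.

First let $f=e^{z^n}-1$, which has order $n$ and $K=nz^n/(1-e^{-z^n})$. If $\zeta$ is a large zero and $\operatorname{dist}(z,\zeta)\le|\zeta|^{-n}$, then $|z^n-\zeta^n|\le2n$. Hence $|K(z)|\ge n|z|^n/(1+e^{2n})>1$, and the conclusion fails for $\sigma=\rho$.

Next let $f=\prod_{j\ge1}(1-z/m_j^2)^{m_j}$ with $m_j=2^{j^2}$. This function has order $1/2$, and $K=\sum_j m_jz/(z-m_j^2)$. Within distance $1/2$ of the zero $m_j^2$, the $j$th term has modulus at least $m_j$. The other terms add up to $O(m_{j-1}+m_j^2/m_{j+1})=o(m_j)$. So the conclusion fails for every $\sigma>0$.

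## 5. Proofs of the main results

We use four classical theorems. The first two can be found in [5], and the last two in [9, Sections 3.6 and 4.5].

* **Marty's criterion.** A sequence of meromorphic functions on a domain, with locally uniformly bounded spherical derivatives, has a subsequence that converges locally uniformly in the spherical metric. The limit is meromorphic or identically $\infty$.
* **Lemma on the logarithmic derivative.** If $f\not\equiv0$ is entire of finite order, the mean of $\log^+|f'/f|$ over $|z|=r$ is $O(\log r)$ as $r\to\infty$.
* **Radó's theorem.** A continuous function on a domain that is holomorphic outside its zero set is holomorphic.
* **Beurling–Nevanlinna theorem.** Let $v\le0$ be subharmonic in the unit disc, with $\inf_{|t|=\tau}v\le-1$ for all $\tau\in[0,1)$. Then $v(t)\le-\frac2\pi\arcsin\frac{1-|t|}{1+|t|}$.

If (c) of Theorem 2.1 holds with $G\le M$, then for every $a\in\mathbb C^*$ the spherical derivative of $z\mapsto K(az)$ is at most $M/|z|$. So Marty's criterion applies on $\mathbb C^*$ to any sequence $K(a_jz)$.

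### 5.1. Proof of Theorem 2.1

**(a) implies (b).** Since $\mu$ is finite on $B_z$, the function $f$ has no zeros there. For $w=ze^t\in B_z$ with $|t|=\operatorname{dist}(z,w)$ we have

$$f(w)=f(z)\exp\int_0^tK(ze^s)\,ds.$$

The integral has modulus at most $C\mu(f,z)|t|$.

**(b) implies (c).** Let $\mu(f,z)<\infty$ and $r=1/(C\mu(f,z))$. By (b), the principal logarithm $F(t)=\log(f(ze^t)/f(z))$ is holomorphic for $|t|<r$, and $|F|<1$ there. Cauchy's estimate gives

$$|zK'(z)|=|F''(0)|\le 2/r^2\le4C^2(1+|K(z)|^2).$$

By continuity, $G\le4C^2$ on $\Omega$.

If $\zeta\in\mathbb C^*\setminus\Omega$, then $\zeta$ lies in no ball $B_z$, so

$$\mu(f,z)\ge\frac1{C\operatorname{dist}(z,\zeta)}\qquad\text{for all }z\in\Omega.\tag{1}$$

Fix a boundary point $\zeta\in\mathbb C^*$ of $\Omega$. By (1), there is a disc $U\subset\mathbb C^*$ about $\zeta$ with $|K|\ge1$ on $U\cap\Omega$. Define $\phi=1/K$ on $U\cap\Omega$ and $\phi=0$ on $U\setminus\Omega$. Applying (1) at each boundary point in $U$ shows that $\phi$ is continuous. By Radó's theorem it is holomorphic.

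Since $\phi\not\equiv0$, its zeros are isolated. Hence $\Omega$ contains a punctured neighbourhood of $\zeta$, and $K$ has a pole at $\zeta$. The closure of $\Omega$ in $\mathbb C^*$ is therefore open, so it is all of $\mathbb C^*$. This proves (c).

**(c) implies (a).** By continuity, $G\le M$ on all of $\mathbb C^*$. This says that $K$ is $M$-Lipschitz from the relative metric to the spherical metric $|dw|/(1+|w|^2)$. The chordal distance from $K$ to $\infty$, namely $\varphi=(1+|K|^2)^{-1/2}$, is then also $M$-Lipschitz. Moreover, $1/\mu\le\varphi\le\sqrt2/\mu$.

Let $C=\max(2M,3)$ and $w\in B_z$. Then $\varphi(w)\ge\varphi(z)/2>0$. Thus $w$ is not a pole of $K$, so $w\in\Omega$, and

$$\mu(f,w)\le 2\sqrt2/\varphi(z)\le3\mu(f,z).\qquad\blacksquare$$

### 5.2. Proof of Theorem 2.2

If $f=Re^S$, then $K=z(R'/R+S')$ is rational. Its poles in $\mathbb C^*$ are exactly the zeros and poles of $R$ and the poles of $S$ there. The function $G$ is continuous on $\mathbb C^*$, and it tends to $0$ at $0$ and at $\infty$ because $K$ is meromorphic at both points. Theorem 2.1 now proves sufficiency.

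Conversely, let $f$ be amenable. We claim that $K$ is meromorphic at $\infty$. This is clear if $K(z)\to\infty$ as $z\to\infty$, since $1/K$ then has a removable singularity.

Otherwise there are points $a_j\to\infty$ with $K(a_j)$ bounded. After passing to a subsequence, $K(a_jz)$ converges to a function that is finite at $1$, and hence meromorphic in $\mathbb C^*$. Choose a circle $|z|=\tau$ that avoids its poles. Then $K$ is uniformly bounded on the circles $|z|=\tau|a_j|$ for $j$ large.

The function $f$ is holomorphic for large $|z|$. By the argument principle, the number of its zeros between two of these circles is the difference of the mean values of $K$ on them. These differences are bounded, so $f$ has no zeros outside some disc. There $K$ is holomorphic, and it is bounded near $\infty$ by the maximum principle. This proves the claim.

Inversion is an isometry, so the same argument applies to $f(1/z)$ and shows that $K$ is meromorphic at $0$. Therefore $f'/f$ is rational. Its residues are integers, since $f$ is single valued. Integrating its partial fraction expansion gives $f=Re^S$, and Theorem 2.1(c) gives the condition on the omitted points. If $f$ is entire, the finite poles of $f'/f$ are simple with positive residues, so $R$ and $S$ are polynomials. $\blacksquare$

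### 5.3. Proof of Theorem 2.3

Let $m=\sup_{j\ge1}|m_j|$. We begin with a consequence of condition 1. Under that condition there is $N$ such that each annulus $r\le|z|\le2r$ contains at most $N$ points of $Z$. The product $f_0=z^{m_0}\prod_j(1-z/z_j)^{m_j}$ then converges, and $K_0=zf_0'/f_0$ satisfies

$$K_0(z)-d(|z|)=\sum_{|z_j|\le|z|}\frac{m_jz_j}{z-z_j}+\sum_{|z_j|>|z|}\frac{m_jz}{z-z_j}.$$

Put $q_j=z_j/z$ in the first sum and $q_j=z/z_j$ in the second. Each term has modulus at most $m|q_j|/|1-q_j|$, and $\sum_j|q_j|\le4N$. Thus for every $\delta>0$ there is $A_\delta$ such that

$$|K_0(z)-d(|z|)|\le A_\delta\qquad\text{whenever }\operatorname{dist}(z,Z)\ge\delta.\tag{2}$$

**Sufficiency.** Assume conditions 1–3, so that $K=K_0$. Choose $\delta\in(0,1]$ such that the points of $Z$ are at least $4\delta$ apart. By (2) and condition 2, $K$ is bounded where $\operatorname{dist}(z,Z)\ge\delta/2$. By Cauchy's estimate, $G$ is bounded where $\operatorname{dist}(z,Z)\ge\delta$.

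The functions $h_j(t)=K(z_je^t)-m_j/t$ are holomorphic for $|t|\le2\delta$ and uniformly bounded on $|t|=2\delta$. So $|h_j|,|h_j'|\le A$ for $|t|\le\delta$, with $A$ independent of $j$. At $z=z_je^t$ with $0<|t|\le\delta$ we get

$$|zK'(z)|\le|m_j/t|^2+A\le(|K(z)|+A)^2+A.$$

Hence $G$ is bounded everywhere, and Theorem 2.1 applies.

**Necessity.** Let $f$ be amenable. The function $\varphi$ of Section 5.1 is Lipschitz and vanishes on $Z$. So there is $\epsilon\in(0,1)$ such that all the functions $\phi_j(t)=1/K(z_je^t)$ are holomorphic and bounded by $1$ for $|t|<\epsilon$.

We have $\phi_j(0)=0$ and $\phi_j'(0)=1/m_j$. Cauchy's estimates give $|\phi_j(t)-t/m_j|\le2|t|^2/\epsilon^2$ for $|t|\le\epsilon/2$. With $\delta=\epsilon^2/(4m)$ it follows that

$$|K(z_je^t)|\le 2m/|t|\qquad\text{for }0<|t|\le\delta.\tag{3}$$

This proves condition 1, so (2) is available.

Since each annulus $r\le|z|\le2r$ contains at most $N$ points of $Z$, we can choose $\eta>0$ and radii $r_j\in[|z_j|,2|z_j|]$ such that every circle $|z|=r_j$ is at distance at least $\eta$ from $Z$. We claim that $K$ is uniformly bounded on these circles.

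If not, along a subsequence there are points $w_j$ with $|w_j|=r_j$ and $K(w_j)\to\infty$. We may assume that $w_j/z_j\to\omega\in\mathbb C^*$ and that $K(z_jz)$ converges. By (3) the limit is finite at $e^\delta$, so it is meromorphic. It has a pole at $\omega$. By Hurwitz's theorem, $K(z_jz)$ has poles tending to $\omega$. Then $\operatorname{dist}(w_j,Z)\to0$, a contradiction.

The mean of $K$ on $|z|=r_j$ is $d(r_j)$, so these numbers are bounded. Every value of $d$ other than $m_0$ equals some $d(|z_j|)$, which differs from $d(r_j)$ by at most $Nm$. This proves condition 2.

By (2), $K_0$ is now bounded on the same circles. The function $K-K_0$ is entire and vanishes at $0$. By the maximum principle and Liouville's theorem it vanishes identically, which is condition 3. $\blacksquare$

### 5.4. Proof of Theorem 2.4

We need the following consequence of the Beurling–Nevanlinna theorem.

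**Lemma 5.1.** *For each $\eta>0$ there is $b_0\in(0,1)$ with the following property. Let $\phi$ be holomorphic in the unit disc, with $|\phi|\le1$, $\phi(0)=0$ and $|\phi'(0)|\ge b$, where $0<b\le b_0$. Then there is $\tau\in(b^{1+\eta},1)$ such that $|\phi|>b^{1+\eta}$ on $|t|=\tau$.*

*Proof.* Choose $\tau_0\in(0,1)$ so small that

$$\theta=(1+\eta)\,\frac2\pi\arcsin\frac{1-\tau_0}{1+\tau_0}>1.$$

Suppose that $\min_{|t|=\tau}|\phi|\le b^{1+\eta}$ for all $\tau<1$. The Beurling–Nevanlinna theorem, applied to $\log|\phi|/\log(b^{-1-\eta})$, gives $|\phi|\le b^\theta$ on $|t|=\tau_0$. By Cauchy's estimate, $b\tau_0\le b^\theta$, which is false for small $b$. So the required circle exists, and its radius exceeds $b^{1+\eta}$ by Schwarz's lemma. $\blacksquare$

The conclusion of the theorem becomes stronger as $\sigma$ increases, so we may assume $\sigma>\rho/2$. Fix numbers

$$\sigma<\alpha<\beta<\rho<\gamma<2\sigma.$$

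Suppose that the conclusion fails. Then for all sufficiently large zeros $\zeta$,

$$|K(\zeta e^t)|>1\qquad\text{for }|t|<|\zeta|^{-\sigma}.\tag{4}$$

We will show that $K=O(|z|^\alpha)$, first on small circles around the zeros and then everywhere outside these circles. This will contradict the growth of $f$.

**Step 1: a circle around each zero.** Choose $\eta>0$ with $\sigma(1+\eta)<\alpha$. For a large zero $\zeta$, put $\epsilon=|\zeta|^{-\sigma}$ and $\phi(t)=1/K(\zeta e^{\epsilon t})$. Then $\phi(0)=0$, and $\phi'(0)$ equals $\epsilon$ divided by the multiplicity of $\zeta$. By (4), Lemma 5.1 applies with $b=\epsilon/m$, and $b^{1+\eta}\ge|\zeta|^{-\alpha}$ when $\zeta$ is large. We obtain a closed disc

$$D_\zeta=\{\zeta e^t:\ |t|\le\tau_\zeta\},\qquad|\zeta|^{-\sigma-\alpha}\le\tau_\zeta\le|\zeta|^{-\sigma},\tag{5}$$

on whose boundary $|K(z)|<|\zeta|^\alpha\le e^\alpha|z|^\alpha$.

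Choose $r_0>1$ so that this holds for all zeros with $|\zeta|>r_0$, and so that no zero has modulus $r_0$. Choose $A\ge e^\alpha$ with $|K(z)|<A|z|^\alpha$ on $|z|=r_0$. Let

$$D=\{|z|\le r_0\}\cup\bigcup_{|\zeta|>r_0}D_\zeta.$$

This union is locally finite, so $D$ is closed. It contains all zeros of $f$.

**Step 2: the bound holds outside $D$.** Define

$$W(z)=\log^+\frac{|K(z)|}{A|z|^\alpha}\quad\text{for }z\notin D,\qquad W(z)=0\quad\text{for }z\in D.$$

Every point of $\partial D$ lies on the boundary of one of the discs, where $|K|<A|z|^\alpha$. So $W$ vanishes near $\partial D$, and it is continuous and subharmonic in $\mathbb C$.

Let $\nu=\frac1{2\pi}\Delta W$ be its Riesz measure, and let $I(r)$ be its mean over $|z|=r$. Since $W\le\log^+|K|$, the lemma on the logarithmic derivative gives $I(r)=O(\log r)$. By Jensen's formula,

$$I(r)=\int_0^r\nu(\{|z|\le s\})\,\frac{ds}s.$$

Hence $\nu$ has finite total mass $c=\lim_{r\to\infty}I(r)/\log r$.

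Now let $\zeta$ be a large zero and $r=|\zeta|$. The function $W$ vanishes on the Euclidean disc $|z-\zeta|\le r\tau_\zeta/2$, which lies in $D_\zeta$. By Jensen's formula centred at $\zeta$, the mean of $W$ over $|z-\zeta|=3r$ is

$$\int_{r\tau_\zeta/2}^{3r}\nu(\{|z-\zeta|\le s\})\,\frac{ds}s\ \le\ \nu(\{|z|\ge r/2\})\log\frac1{\tau_\zeta}+c\log6,$$

where we have split the integral at $s=r/2$. The right side is $o(\log r)$ as $\zeta\to\infty$, by (5) and the finiteness of $\nu$.

The circle $|z|=r$ lies in the disc $|z-\zeta|\le2r$. There the Poisson kernel of $|z-\zeta|<3r$, taken with respect to normalized arc length, is at most $5$. Since $W\geq 0$, we get $I(r)=o(\log r)$ along the moduli of the zeros. There are infinitely many zeros, so $c=0$. Then $I\equiv0$ and $W\equiv0$, that is,

$$|K(z)|\le A|z|^\alpha\qquad\text{for all }z\notin D.\tag{6}$$

**Step 3: points of maximum modulus violate (6).** This step is a simple version of the "flat region" argument of Wiman–Valiron theory; compare Macintyre [7]. For $0<\delta<1$ put

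$$L(s)=\max_{|z|=e^s}\log|f(z)|,\qquad\Theta(s)=e^{\beta s}+\delta e^{\gamma s}.$$

Since $\gamma>\rho$, the function $L-\Theta$ attains its maximum on $[0,\infty)$ at some point $s_\delta$. Since $\beta<\rho$, the function $L(s)-e^{\beta s}$ is unbounded above, and so $s_\delta\to\infty$ as $\delta\to0$.

Take $\delta$ so small that $s=s_\delta\ge1$. Choose $z$ with $|z|=e^s$ and $\log|f(z)|=L(s)$, and put

$$a=\Theta'(s)\ge\beta|z|^\beta,\qquad\Phi(t)=e^{-at}f(ze^t)/f(z).$$

Then $\Phi(0)=1$. For $|t|\le1$, the maximality of $s$ and Taylor's formula give

$$\log|\Phi(t)|\le\Theta(s+\operatorname{Re}t)-\Theta(s)-a\operatorname{Re}t\le C_1|z|^\gamma|t|^2,\qquad C_1=\gamma^2e^\gamma.$$

This inequality forces $\Phi'(0)=0$, that is, $K(z)=a$. It also gives $|\Phi|\le e^{C_1}$ for $|t|<|z|^{-\gamma/2}$. By Schwarz's lemma applied to $\Phi-1$, every zero of $f$ is at distance at least $|z|^{-\gamma/2}/(1+e^{C_1})$ from $z$.

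If $z$ belonged to some $D_\zeta$, then (5) would give $\operatorname{dist}(z,\zeta)\le e^\sigma|z|^{-\sigma}$. This is impossible for large $|z|$, because $\sigma>\gamma/2$. Hence $z\notin D$ for small $\delta$, and (6) yields $\beta|z|^\beta\le A|z|^\alpha$. Letting $\delta\to0$ contradicts $\beta>\alpha$. $\blacksquare$

### 5.5. Proof of Theorem 2.5

**The lower bound.** We start as in Rubinstein's treatment of boundary zeros in Sendov's problem [10]. Let $\zeta_2,\dots,\zeta_n$ be the other zeros of $p$, repeated according to multiplicity. Then

$$K(\zeta e^t)=\frac1t+b+O(t),\qquad b=\frac12+\sum_{j=2}^n\frac1{1-\zeta_j/\zeta}.$$

Since $|\zeta_j/\zeta|\le1$, each term of the sum has real part at least $1/2$. Thus $\operatorname{Re}b\ge n/2$.

Let $\epsilon=4\log n/n$, which is less than $1$ for $n\geq9$. Suppose that $|K(\zeta e^t)|>1$ for all $|t|<\epsilon$. Then $\chi(t)=1/(tK(\zeta e^t))$ is holomorphic in this disc, with $\chi(0)=1$ and $\chi'(0)=-b$. By Schwarz's lemma, $|\chi|\le1/\epsilon$.

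The zeros $t_j$ of $\chi$ come from the other zeros of $p$, so $\operatorname{Re}t_j\le0$. Their finite Blaschke product $\Pi(t)=\prod_j\epsilon(t-t_j)/(\epsilon^2-\bar t_jt)$ therefore satisfies

$$\operatorname{Re}\frac{\Pi'(0)}{\Pi(0)}=-\sum_j\big(|t_j|^{-2}-\epsilon^{-2}\big)\operatorname{Re}t_j\ge0.$$

The function $\epsilon\chi/\Pi$ has no zeros and is bounded by $1$, and its modulus at $0$ is at least $\epsilon$. Write it as $e^{-h}$. Then $\operatorname{Re}h\ge0$ and $\operatorname{Re}h(0)\le\log(1/\epsilon)$, so Carathéodory's inequality gives $|h'(0)|\le(2/\epsilon)\log(1/\epsilon)$. Since $b=h'(0)-\Pi'(0)/\Pi(0)$, we obtain

$$\frac n2\le\operatorname{Re}b\le\frac2\epsilon\log\frac1\epsilon=\frac n{2\log n}\log\frac n{4\log n}<\frac n2.$$

This contradiction proves that $w$ exists.

If $C$ is an amenability constant, then $\zeta\notin B_w$, because $\mu(p,\zeta)=\infty$. As $\mu(p,w)\le2$, it follows that $1/(2C)\le\operatorname{dist}(w,\zeta)<4\log n/n$.

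**The upper bound.** For $z^n-1$ we have $K(z)=n/(1-y)$, where $y=z^{-n}$. Let $C=8n/\log n$, and let $w=ze^t$ with $|t|<1/(C\mu)$, where $\mu=1+|K(z)|$. Put $y'=w^{-n}=ye^{-nt}$. Then $n|t|<\log n/(8\mu)$. We distinguish two cases, using $\log n\le\sqrt n$ in both.

1. If $|y|\ge2\sqrt n$, then $|y'|\ge|y|/\sqrt n\ge2$. Hence
$$|K(w)|\le2n^{3/2}/|y|\le4\sqrt n\,|K(z)|\le C|K(z)|.$$
2. If $|y|<2\sqrt n$, then $\mu\ge n/|1-y|$ gives $n|t|\le|1-y|/(8\sqrt n)<1$. Hence $|y'-y|\le2|y|\,n|t|\le|1-y|/2$, and $|K(w)|\le2|K(z)|$.

In both cases $1+|K(w)|\le C\mu$. $\blacksquare$

### 5.6. Proof of Proposition 2.6

If $g=cz^n$ with $n\ge1$, then $\mu(g,\cdot)\le n+1$ and $\kappa(g\circ h,z)=n\kappa(h,z)$. So the pair is compatible.

Otherwise, by Theorem 2.2, $K_g$ is a nonconstant rational function, and it vanishes at some $\omega\in\mathbb C\cup\{\infty\}$. By the same theorem, $h=Qe^P$ with $P$ nonconstant, so $\kappa(h,z)\to\infty$ as $z\to\infty$.

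The Casorati–Weierstrass theorem gives points $z_j\to\infty$ with $h(z_j)\to\omega$. For large $j$, both $h(z_j)$ and $g(h(z_j))$ are nonzero, and the chain rule yields

$$\frac{\mu(g\circ h,z_j)}{\mu(g,h(z_j))\,\mu(h,z_j)}\le\frac{1+|K_g(h(z_j))|\,\kappa(h,z_j)}{1+\kappa(h,z_j)}\longrightarrow0.$$

Hence $g$ and $h$ are not compatible. $\blacksquare$
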